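# Minimax dynamic regret for time-varying time series prediction with any number of lags

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ding, Yuan, and Jovanović predict a time-varying ARIMA series by an autoregression with $n$ lags. For fixed $n$ their regret is $O(\sqrt{T(1+V)})$, where $V$ is the path length of the per-round minimizers. We determine how far such a bound can be lowered, for the quadratic loss and a differenced series bounded by one. Let the coefficients be unconstrained, give changes at lag $i$ a nondecreasing weight $w_i$, and let $P$ be the weighted path length. Regret $O(P)$, uniformly in the horizon and the number of lags, is achievable if and only if $\sum_i w_i^{-2}<\infty$. With infinitely many lags, $w_i=i^s$, and $P\ge2$, the minimax regret has order $P$ for $s>1/2$, $P\sqrt{\log P}$ for $s=1/2$, and $P^{2/(1+2s)}$ for $0<s<1/2$, in each case capped at $T$. The lower bound comes from writing white noise as an exact autoregression with slowly moving coefficients. For the original box constraint and Euclidean path length, measured from the origin, the minimax regret is $\Theta(\min\{T,nV\})$ when $n\ge5$ and $V\ge3$.

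## I. Introduction

Online methods for ARIMA prediction replace the unobserved noise terms by additional autoregressive lags. Ding, Yuan, and Jovanović [1] apply this idea to time-varying models. They analyze a discounted online Newton step (D-ONS) against the best coefficient vector of each round. Their bound grows with the horizon and with the number of lags, which is itself chosen to grow with the horizon.

Two features make it unclear whether this growth is necessary. Each round constrains only one linear combination of the coefficients, so the minimizers are far from unique and a short path through them can be hard to detect. Also, the regressors are past values of the series. An adversary cannot choose them separately from the labels, as it does in the usual lower bounds for online regression.

**Our contribution:** For bounded series, quadratic loss, and unconstrained coefficients, we prove a lower bound for every nondecreasing sequence of lag weights. We match it up to constants in two cases: finitely many lags with a large enough path budget, and any number of lags with weights that grow at least like a power. No logarithm is lost, which allows us to locate the exact threshold $\sum_iw_i^{-2}<\infty$. In the setting of [1], we show that regret $O(G\sqrt n\,V)$ is achievable for convex $G$-Lipschitz losses and cannot be improved in general. Finally, for a nonsmooth exp-concave loss, we show that every tuning of D-ONS suffers $\Omega(\sqrt{TV})$.

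**Related work:** The autoregressive reduction is due to [2], [3]. For exp-concave losses and arbitrary comparators, the rate $T^{1/3}V^{2/3}$ was obtained in [4]. Its dependence on dimension was improved in [5] and settled up to logarithms in [6], where the rate is $n+n^{1/3}T^{1/3}V^{2/3}$ in the main regime. The lower bound in [6] uses freely chosen coordinate regressors.

Against per-round minimizers, regret linear in $V$ is known for smooth losses whose gradients vanish at the minimizers [7]. For bounded series and the box, that argument gives $O(n^{3/2}V)$. The closest general result is convex body chasing [8], [9]. Applied to the sets of minimizers, it gives $O(G\min\{n,\sqrt{n\log T}\}V)$. We replace the minimum by $\sqrt n$, and for weighted $\ell_1$ path length we remove this factor altogether. Minimax rates are also known for smoothly varying autoregressions of fixed order [10] and for infinite-memory logistic models with fixed coefficients [11].

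Our algorithm combines Sellke's averaged conjugate work function [8] with the cosine-squared density that Smirnov and Vershynin [12] use to confine a Metropolis walk to a cube. Other borrowed tools are credited where they appear.

**Paper outline:** Section II defines the problem and Section III states the results. Section IV derives them from three lemmas, which are proved in the Appendix. Section V gives the example for D-ONS, and Section VI lists what remains open.

## II. Online ARIMA Prediction

### A. Model and Regret

Let $Y_t=\nabla^dX_t$ be the differenced series. Since $X_t-Y_t$ is known at time $t-1$, predicting $X_t$ is equivalent to predicting $Y_t$. The values $Y_t$ for $t\le0$ are given. The regressor is $x_t=(Y_{t-1},\dots,Y_{t-n})$, where $n=p+m$ in [1]. We also allow $n=\infty$.

In round $t$ the player predicts $\hat Y_t$, and then a convex loss $f_t$ is revealed. The quadratic loss is $f_t(z)=(z-Y_t)^2$. For a coefficient domain $\mathcal S$, write $\ell_t(\theta)=f_t(\langle\theta,x_t\rangle)$ and

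$$\mathcal R_T=\sum_{t=1}^T\Big(f_t(\hat Y_t)-\min_{\theta\in\mathcal S}\ell_t(\theta)\Big).$$

This is the regret bounded in [1, Lemma 2]. The regret in [1, Theorem 1] differs from it by a term that does not depend on the player. Our lower bounds allow randomized players and arbitrary real predictions.

### B. Path Lengths

A *minimizer path* is any sequence $\phi_t\in\operatorname{argmin}_{\mathcal S}\ell_t$. Every path starts at zero at time $0$. For weights $0<w_1\le w_2\le\cdots$, define

$$\|u\|_w=\sum_iw_i|u^i|,\qquad P_w(\phi)=\sum_{t\ge1}\|\phi_t-\phi_{t-1}\|_w,\qquad W_k=\Big(\sum_{i\le k}w_i^{-2}\Big)^{1/2}.$$

The Euclidean path length is $V(\phi)=\sum_{t\ge1}\|\phi_t-\phi_{t-1}\|_2$. It exceeds the one in [1] by $\|\phi_1\|_2$, which is at most $\sqrt n$ on the box $[-1,1]^n$.

The letters $c,C$ denote positive absolute constants, and $C_s$ depends only on $s$. Their values may change from line to line.

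## III. Main Results

### A. Smoothed Work Function Method

Algorithm 1 takes regressors $x_t\in\mathbb R^k$ with $\sum_i(x_t^i/w_i)^2\le\Gamma^2$ and convex $1$-Lipschitz losses $f_t:\mathbb R\to[0,\infty)$. It needs neither the horizon nor the path length.

**Algorithm 1**

1. Set $\Lambda=\pi\Gamma$, $\mathcal K=\prod_{i\le k}[-\Lambda w_i,\Lambda w_i]$, and $h_0=0$. Let $\mu$ be the probability density that vanishes outside $\mathcal K$ and is given on $\mathcal K$ by
$$\mu(v)=\prod_{i\le k}\frac1{\Lambda w_i}\cos^2\frac{\pi v_i}{2\Lambda w_i}.$$
2. In round $t$, set $m_t(v)=\min\{\mu(v),\mu(v+x_t)\}$ and predict
$$\hat y_t=\frac{\int\big(h_{t-1}(v)-h_{t-1}(v+x_t)\big)m_t(v)\,dv}{\int m_t(v)\,dv}.$$
3. Observe $f_t$ and define, for $v\in\mathcal K$,
$$h_t(v)=\inf_{u_1,\dots,u_t\in\mathbb R^k}\Big\{\sum_{r\le t}f_r(\langle u_r,x_r\rangle)+\Lambda P_w(u)-\langle v,u_t\rangle\Big\}.$$

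### B. Dynamic Regret Bounds

*Assumption 1:* The loss is quadratic, and $|Y_t|\le1$ for all $t$.

Let $\mathcal S$ consist of all vectors with $\|\theta\|_w<\infty$. Define $\mathcal R^\star(T,P)$ as the minimax expected regret over series that satisfy Assumption 1 and have a minimizer path with $P_w(\phi)\le P$.

**Theorem 1 (Any number of lags):** Let $1\le n\le\infty$, $T\ge1$, and $P\ge w_1$. Let $k$ be the largest integer $i\le n$ with $w_i^2W_i\le P$.

(i) $\mathcal R^\star(T,P)\ge c\min\{T,W_kP\}$.

(ii) If $n<\infty$, then $\mathcal R^\star(T,P)\le\min\{T,4\pi W_nP\}$.

(iii) If $w_i/i^s$ is nondecreasing for some $s>0$, then $\mathcal R^\star(T,P)\le C_s\min\{T,W_kP\}$.

The index $k$ is well defined because $w_1^2W_1=w_1$ and $w_i^2W_i\ge w_1\sqrt i$.

*Remark 1:* Parts (i) and (ii) match once $P\ge w_n^2W_n$. Hence a bound $\mathcal R^\star=O(P)$ holds uniformly in $T$, $P$, and finite $n$ if and only if $\sum_iw_i^{-2}<\infty$.

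*Remark 2:* Take $n=\infty$, $w_i=i^s$, and $P\ge2$. Solving for $k$ in (i) and (iii) gives, with constants depending on $s$,

$$\mathcal R^\star(T,P)\asymp\begin{cases}\min\{T,P\},&s>1/2,\\ \min\{T,P\sqrt{\log P}\},&s=1/2,\\ \min\{T,P^{2/(1+2s)}\},&0<s<1/2.\end{cases}$$

The next theorem uses the domain and norm of [1].

**Theorem 2 (Box constraint):** Let $\mathcal S=[-1,1]^n$ with $n<\infty$.

(i) If each $\ell_t$ is convex and $G$-Lipschitz on $\mathcal S$ in the Euclidean norm, then predictions $\langle\hat\theta_t,x_t\rangle$ with $\hat\theta_t\in\mathcal S$ achieve
$$\mathcal R_T\le2\pi G\sqrt n\,V(\phi)$$
simultaneously for all minimizer paths $\phi$.

(ii) Let $n\ge5$ and $V\ge3$. Over series that satisfy Assumption 1 and have a minimizer path with $V(\phi)\le V$, the minimax expected regret lies between $\frac1{60}\min\{T,nV\}$ and $\min\{T,8\pi nV\}$.

*Remark 3:* The lower bound in (ii), multiplied by $\varphi(1)$, holds for every loss $\varphi(z-Y_t)$ with $\varphi$ even, convex, and zero at the origin. The choice $\varphi(r)=\sqrt{1+r^2}-1$ is exp-concave on bounded sets and has $G=\sqrt n$. So the factor $G\sqrt n$ in (i) is optimal within the loss class of [1].

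## IV. Proofs of Theorems 1 and 2

The main construction is the following example; see Appendix A.

**Lemma 3 (White noise is a slowly varying autoregression):** Let the $Y_t$ be independent uniform signs. Let $M$ be a power of two with $M\ge(w_kW_k)^2/2592$. There are random vectors $\phi_1,\dots,\phi_M$, supported on the first $k$ lags, such that $\langle\phi_t,x_t\rangle=Y_t$ for all $1\le t\le M$ and, with $\phi_{M+1}=0$,
$$\mathbb E\,P_w(\phi)\le324\,M/W_k.$$

The guarantee for Algorithm 1 is proved in Appendix B.

**Lemma 4:** For every path $u$ in $\mathbb R^k$, Algorithm 1 satisfies
$$\sum_tf_t(\hat y_t)\le2\sum_tf_t(\langle u_t,x_t\rangle)+2\pi\Gamma P_w(u).$$

Every predictor has expected absolute error at least $1$ per round on white noise. Lemma 4 therefore shows that any exact fit with $k$ lags has $\mathbb EP_w\ge M/(2\pi W_k)$, so Lemma 3 is sharp up to its constant.

For long models we use sequential fat-shattering [13]. A history $H=((x_1,y_1),\dots,(x_t,y_t))$ is *feasible* if some path with $P_w(u)\le P$ fits it exactly. Consider a complete binary tree of depth $M$ whose nodes carry a vector $x$ with $\|x\|_\infty\le1$ and a real threshold $b$. Write $(x'_j,b_j)$ for the nodes on the branch $\xi\in\{\pm1\}^M$; node $j$ depends only on $\xi_1,\dots,\xi_{j-1}$. The tree is *$\delta$-shattered after $H$* if every branch admits a path $u_1,\dots,u_{t+M}$ with $P_w(u)\le P$ that fits $H$ and satisfies

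$$\xi_j\big(\langle u_{t+j},x'_j\rangle-b_j\big)\ge\delta/2,\qquad j=1,\dots,M.$$

Let $\operatorname{fat}_\delta(H)$ be the largest such depth. We set $w_i=\infty$ for $i>n$. The next lemma is proved in Appendix C.

**Lemma 5:** If $w_i/i^s$ is nondecreasing for some $s>0$, then for every integer $K\ge1$,
$$\operatorname{fat}_\delta(\emptyset)\le C_s\Big(\frac{W_KP}{\delta}+K+\frac{P^2}{\delta^2w_{K+1}^2}\Big).$$

### A. Proof of Theorem 1

*Part (i).* Suppose first that $W_kP<1296$. Take $Y_0=1$ and $Y_t=\xi Y_{t-1}$ for one uniform sign $\xi$. The constant path $\xi e_1$ has length $w_1\le P$, and the first round costs at least $1$ in expectation. This proves (i) in this case.

Otherwise, let $M$ be the largest power of two not exceeding $W_kP/1296$. Then $M>W_kP/2592\ge(w_kW_k)^2/2592$. Use white noise up to time $M$ and zeros afterwards. The path in Lemma 3, continued by zero, has zero loss in every round. By Markov's inequality, the event $A=\{P_w(\phi)\le P\}$ has probability at least $3/4$.

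Let $M'=\min\{T,M\}$ and set $\operatorname{sign}0=1$. The number of rounds $t\le M'$ with $\operatorname{sign}\hat Y_t\ne Y_t$ is binomial with parameters $(M',1/2)$. It is at least $M'/2$ with probability at least $1/2$, and each such round costs at least $1$. Thus $\mathbb E[\mathcal R_T1_A]\ge M'/8$. Some series in $A$ therefore forces expected regret at least $M'/8$.

*Part (ii).* Predicting zero gives regret at most $T$. For the other bound, put $y_t=\langle\phi_t,x_t\rangle$. This equals $Y_t$ if $x_t\ne0$ and equals $0$ otherwise, so it is known after round $t$. A player who predicts $0$ when $x_t=0$ has regret $\sum_t(\hat Y_t-y_t)^2$.

Run Algorithm 1 with the losses $|z-y_t|$ and $\Gamma=W_n$, and clip its output to $[-1,1]$. Then $(\hat Y_t-y_t)^2\le2|\hat y_t-y_t|$. Lemma 4 with $u=\phi$ gives $\mathcal R_T\le4\pi W_nP$.

*Part (iii).* We combine scales through a potential, in the spirit of [14]:
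$$\Psi(H)=\sum_{j\ge0}4^{-j}\operatorname{fat}_{2^{-j}}(H).$$

Apply Lemma 5 with $\delta=2^{-j}$ and $K=2^j(k+1)-1\le2^{j+1}k$. The assumptions on the weights give $W_K\le2^{(j+1)/2}W_k$ and $w_{K+1}\ge2^{js}w_{k+1}$. Summing the three geometric series,
$$\Psi(\emptyset)\le C_s\big(W_kP+k+P^2/w_{k+1}^2\big).$$
We have $k\le w_k^2W_k^2\le W_kP$. The last term vanishes if $k=n$. If $k<n$, maximality of $k$ gives $P^2/w_{k+1}^2\le W_{k+1}P\le\sqrt2W_kP$. Hence $\Psi(\emptyset)\le C_sW_kP$.

Fix a history $H$ and the next regressor $x$, and write $H_y$ for $H$ followed by $(x,y)$. Deleting a point from a path does not increase its length, so $\operatorname{fat}_\delta(H_y)\le\operatorname{fat}_\delta(H)$. Suppose $H_y$ and $H_{y'}$ are feasible and $|y-y'|\ge\delta$. Joining their trees under the root $(x,(y+y')/2)$ gives
$$\min\{\operatorname{fat}_\delta(H_y),\operatorname{fat}_\delta(H_{y'})\}\le\operatorname{fat}_\delta(H)-1.$$
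For distinct $y,y'\in[-1,1]$, some $j\ge0$ has $|y-y'|/2\le2^{-j}\le|y-y'|$. Therefore
$$\min\{\Psi(H_y),\Psi(H_{y'})\}\le\Psi(H)-(y-y')^2/4.\tag{1}$$

The player predicts a feasible value in $[-1,1]$ whose potential is within $1/T$ of the supremum over such values. The true $y_t$ is feasible, so (1) shows that the potential falls by at least $(\hat Y_t-y_t)^2/4-1/T$ in round $t$. Thus $\mathcal R_T\le4\Psi(\emptyset)+4\le C_sW_kP$, since $W_kP\ge1$. Predicting zero again gives the bound $T$. ∎

### B. Proof of Theorem 2

*Upper bounds.* Rounds with $x_t=0$ have no regret and can be skipped. Otherwise put $\bar x_t=x_t/\|x_t\|_2$. Let $I_t$ be the interval of values $\langle\theta,\bar x_t\rangle$ over all minimizers $\theta$ of $\ell_t$. Run Algorithm 1 on $\bar x_t$ with unit weights, $\Gamma=1$, and losses $\operatorname{dist}(\cdot,I_t)$. Lemma 4 gives
$$\sum_t\operatorname{dist}(\hat y_t,I_t)\le2\pi\sum_t\|\phi_t-\phi_{t-1}\|_1\le2\pi\sqrt n\,V(\phi).$$

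Predict $\|x_t\|_2\hat y_t$, clipped to $J_t=\{\langle\theta,x_t\rangle:\theta\in\mathcal S\}$. Clipping does not increase the distance to the optimal predictions. The original loss is $G/\|x_t\|_2$-Lipschitz on $J_t$, which proves (i).

Under Assumption 1, clip to $J_t\cap[-1,1]$ instead. This interval contains the optimal prediction, the loss is $4$-Lipschitz on it, and $\|x_t\|_2\le\sqrt n$. This gives $8\pi nV$. Predicting zero gives $T$.

*Lower bound.* Let $N$ be the largest power of two with $5N\le n$, so $N>n/10$. The Rudin–Shapiro sequences $a,b\in\{\pm1\}^N$ have generating polynomials with $|a(z)|^2+|b(z)|^2=2N$ on the unit circle [17]. Their circulant matrices therefore satisfy $AA^\top+BB^\top=2NI$.

Set $(Y_{1-4N},\dots,Y_0)=(a,a,b,b)$, with zeros before. An epoch consists of $N$ fresh uniform signs $y$, followed by $(a,a,b,b)$. Play $L=\lfloor V/3\rfloor$ epochs and then zeros.

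During the $N$ random rounds of an epoch, lags $N,\dots,2N-1$ read only the preceding $(b,b)$. Lags $3N,\dots,4N-1$ read only the preceding $(a,a)$. Up to column order, these regressors form the matrix $Z=[A\ B]$. The fixed vector $u=Z^\top y/(2N)$ fits all $N$ rounds. It has $\|u\|_2^2=1/2$, so it lies in the box.

The remaining rounds of the epoch are fitted by $e_{5N}$, and the final zeros by $0$. The total path length is at most
$$1/\sqrt2+(2L-1)\sqrt{3/2}+1\le3L\le V.$$

At least $\min\{T/5,LN\}\ge\min\{T,nV\}/60$ of the first $T$ rounds are random. Each costs at least $1$ in expectation, or $\varphi(1)$ for the losses of Remark 3. Some realization attains the average. ∎

Every realization is a noise-free ARIMA$(1,d,0)$ series with $\alpha_t=Y_tY_{t-1}\in\{0,\pm1\}$. It thus satisfies the model assumptions of [1] for every $p\ge1$, and the two regrets mentioned in Section II coincide on it.

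## V. An Example for D-ONS

For $n=1$ and $\mathcal S=[-1,1]$, D-ONS has parameters $\gamma\in(0,1)$ and $\eta,\epsilon>0$. With $g_t=\ell_t'(\theta_t)$, it updates
$$\theta_{t+1}=\operatorname{clip}\Big(\theta_t-\frac{g_t}{\eta(\epsilon+\sum_{r\le t}\gamma^{t-r}g_r^2)}\Big).$$
Take $f_t(z)=|z-Y_t|+(z-Y_t)^2$, which is Lipschitz and exp-concave on bounded sets.

**Proposition 6:** Let $T\ge C$ and $4\le V\le T$. For every tuning and initialization, there is a series with $|Y_t|\le1$ and minimizer path length at most $V$ on which D-ONS has $\mathcal R_T\ge c\sqrt{TV}$.

On the same series, Theorem 2(i) gives regret at most $10\pi V$.

*Proof:* Let $Y_0=1$ and $Y_t=\phi_tY_{t-1}$. Choose $|\phi_t|\in\{1-1/T,\,1-1/(2T)\}$ so that $\phi_t\ne\theta_t$; the signs are specified below. D-ONS is deterministic, so these choices can be made before the game. Then $|Y_t|\ge1/4$, the derivative $g_t$ exists, and $1/4\le|g_t|\le5$. Round $t$ costs at least $\Delta_t/4$, where $\Delta_t=|\theta_t-\phi_t|$.

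Put $\lambda=1/(\eta(\epsilon+\sum_{j=0}^{T-1}\gamma^j))$. For $t\ge T/2$, the step before clipping points toward $\phi_t$ and has length in $[\lambda/100,160\lambda]$.

If $\lambda\ge\sqrt{V/T}$, keep $\phi_t$ positive, so the path length is at most $3/2$. A clipped step ends on the boundary, and the next step points inward. Hence, for $t\ge T/2$, one of any two consecutive steps moves $\theta_t$ by at least $\min\{\lambda/100,2\}$. Since $|\theta_{t+1}-\theta_t|\le\Delta_t+\Delta_{t+1}+1/(2T)$, summing gives $\sum_t\Delta_t\ge c\sqrt{TV}$ for large $T$.

If $\lambda<\sqrt{V/T}$, divide the second half of the game into intervals of length $N=\lceil\sqrt{T/V}/640\rceil$. On each of the first $L=\min\{\lfloor V/4\rfloor,\lfloor T/(2N)\rfloor\}$ intervals, give $\phi_t$ the sign opposite to the iterate at the start of the interval. Make no other sign changes. The iterate moves by at most $160\lambda(N-1)\le1/4$ within an interval, so $\Delta_t\ge1/2$ throughout. The regret is at least $LN/8\ge c\sqrt{TV}$, and the path length is at most $3/2+2L\le V$. ∎

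## VI. Concluding Remarks

Against per-round minimizers, the horizon can be removed from the bound of [1], although D-ONS cannot achieve this for all the losses allowed there. The cost of additional lags is unavoidable, and under Assumption 1 it is governed by $\sum_iw_i^{-2}$. Lemma 3 also shows how demanding this benchmark is: with enough cheap lags, a slowly moving comparator fits pure noise exactly.

Our upper bounds make no claim about running time. Algorithm 1 requires a $k$-dimensional integral, and the strategy for Theorem 1(iii) is nonconstructive and uses $P$ and $T$. Efficient versions remain open. So does the extension of Theorem 1 to box-constrained coefficients, since the path in Lemma 3 may leave the box.

## Appendix

### A. Proof of Lemma 3

Each lag will be held constant on blocks whose length depends on its weight. This fits the series approximately, and we then fit the residual repeatedly on shorter blocks. The residual depends on the same signs as the regressors, so we need a contraction estimate that does not use independence between them.

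Fix block lengths $N_1,\dots,N_k$ dividing $M$, with $\sigma=\sum_i1/N_i\ge1$. For each $i$, partition $\{1,\dots,M\}$ into consecutive blocks of length $N_i$. Write $t\sim_it'$ if $t\ne t'$ lie in the same block. For a vector $F=(F_1,\dots,F_M)$ of polynomials in the signs, set $\|F_t\|^2=\mathbb EF_t^2$, $\|F\|^2=\sum_t\|F_t\|^2$, and
$$(\mathcal EF)_t=\frac1\sigma\sum_i\frac1{N_i}\sum_{t'\sim_it}Y_{t-i}Y_{t'-i}F_{t'}.$$

**Lemma 7:** If every $F_t$ has degree at most $D-2$, then $\|\mathcal EF\|\le4D\sigma^{-1/2}\|F\|$.

*Proof:* We split multiplication by a sign into creation and annihilation operators, a device familiar from operator-valued Khintchine inequalities (cf. [16]). Let $\partial_r$ delete $Y_r$ from each multilinear monomial containing it and send all other monomials to zero. Multiplication by $Y_r$ equals $\partial_r+\partial_r^*$, and operators with different indices commute. For $f$ of degree at most $D$, orthonormality of the monomials gives
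$$\sum_r\|\partial_rf\|^2\le D\|f\|^2,\qquad\sum_{r,r'}\|\partial_r\partial_{r'}f\|^2\le D^2\|f\|^2.\tag{2}$$

Let $Q=\mathcal EF$, which has degree at most $D$. Write $r=t-i$ and $r'=t'-i$. Then $\sigma\|Q\|^2$ equals
$$\sum_{i,\ t\sim_it'}\frac1{N_i}\Big(\langle Q_t,\partial_r\partial_{r'}F_{t'}\rangle+\langle\partial_r\partial_{r'}Q_t,F_{t'}\rangle+\langle\partial_rQ_t,\partial_{r'}F_{t'}\rangle+\langle\partial_{r'}Q_t,\partial_rF_{t'}\rangle\Big).$$
We bound the four sums by Cauchy–Schwarz and (2).

For the first, $\sum_{i,\,t\sim_it'}N_i^{-2}\|Q_t\|^2\le\sigma\|Q\|^2$. For fixed $t'$, the pair $(r,r')$ determines $(i,t)$. The first sum is therefore at most $\sqrt\sigma D\|Q\|\|F\|$. The second is symmetric.

For the third, summing over $t'$ first gives $\sum_{i,\,t\sim_it'}N_i^{-1}\|\partial_{t-i}Q_t\|^2\le D\|Q\|^2$, and likewise for $F$. The third sum is at most $D\|Q\|\|F\|$.

For the fourth, group the terms by $q=t+t'-i$, so that $r'=q-t$ and $r=q-t'$. For fixed $q$, the pair $(t,t')$ determines $i$. For fixed $q$ and $i$, the sum $t+t'$ determines the block, so there are at most $N_i$ pairs. The squared coefficients in a group thus sum to at most $\sigma$, and the group contributes at most
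$$\sqrt\sigma\Big(\sum_t\|\partial_{q-t}Q_t\|^2\Big)^{1/2}\Big(\sum_{t'}\|\partial_{q-t'}F_{t'}\|^2\Big)^{1/2}.$$
Summing over $q$ gives at most $\sqrt\sigma D\|Q\|\|F\|$.

Altogether $\sigma\|Q\|\le(3\sqrt\sigma+1)D\|F\|$, which proves the claim because $\sigma\ge1$. ∎

We now build the path. Let $\tau_j=36\cdot2^j/W_k$, and let $J$ be the first $j\ge1$ with $\tau_j>w_1$. Start from the residual $F^1=(Y_1,\dots,Y_M)$.

At stage $j<J$, let $N_i$ be the power of two in $[w_i^2/\tau_j^2,\,2w_i^2/\tau_j^2)$. Then $1\le N_i<(w_kW_k)^2/2592\le M$, so $N_i$ divides $M$. Also $\sigma\ge\tau_j^2W_k^2/2=648\cdot4^j$. On each block $B$ of lag $i$, give that lag the coefficient
$$u_B^i=\frac1{\sigma N_i}\sum_{t\in B}F_t^jY_{t-i}.$$

The resulting path satisfies $\langle u_t,x_t\rangle=F_t^j+(\mathcal EF^j)_t$, so the next residual is $F^{j+1}=-\mathcal EF^j$. By induction, $F^j$ has degree at most $2j-1$. Lemma 7 gives
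$$\|F^{j+1}\|\le\frac{4(2j+1)}{\sqrt{648}\,2^j}\|F^j\|\le\frac14\|F^j\|.$$
Hence $\|F^j\|\le4^{1-j}\sqrt M$ for all $j\le J$.

To bound the length of the stage-$j$ path, note that
$$\mathbb E\Big[\sigma\sum_{i,B}N_i(u_B^i)^2\Big]=\mathbb E\sum_tF_t^j\langle u_t,x_t\rangle\le\frac54\|F^j\|^2.$$
There are $\sigma M$ pairs $(i,B)$, and $w_i\le\tau_j\sqrt{N_i}$. Including the return to zero, Cauchy–Schwarz gives
$$\mathbb EP_w(u)\le2\tau_j\,\mathbb E\sum_{i,B}\sqrt{N_i}\,|u_B^i|\le\sqrt5\,\tau_j\sqrt M\,\|F^j\|.$$

At stage $J$, fit the remaining residual exactly with $u_t=F_t^JY_{t-1}e_1$. This path has expected length at most $2w_1\sum_t\mathbb E|F_t^J|\le2\tau_J\sqrt M\|F^J\|$.

The sum $\phi$ of the $J$ paths fits $Y$ exactly, and
$$\mathbb EP_w(\phi)\le\frac{36\sqrt5\,M}{W_k}\sum_{j\ge1}2^j4^{1-j}=\frac{144\sqrt5\,M}{W_k}\le\frac{324M}{W_k}.\qquad∎$$

### B. Proof of Lemma 4

For $v\in\mathcal K$ we have $|\langle v,u\rangle|\le\Lambda\|u\|_w$. Hence $h_t$ is nonnegative on $\mathcal K$. It is also concave, and it is bounded above by $\sum_{r\le t}f_r(0)$.

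Fix a round and abbreviate $x=x_t$, $f=f_t$, $m=m_t$, $\hat y=\hat y_t$, $h=h_{t-1}$, and $A=\int m$. The function $\psi=\sqrt\mu$ is Lipschitz and has unit $L^2$ norm. Therefore
$$1-A=\tfrac12\|\mu(\cdot+x)-\mu\|_1\le\|\psi(\cdot+x)-\psi\|_2\le\|\langle x,\nabla\psi\rangle\|_2=\frac{\pi}{2\Lambda}\Big(\sum_i\frac{(x^i)^2}{w_i^2}\Big)^{1/2}\le\frac12.$$
The mixed terms in the last equality vanish by symmetry.

Let $g\in[-1,1]$ be a subgradient of $f$ at $\hat y$. In the definition of $h_t$, bound the last loss from below either by $0$ or by its tangent at $\hat y$. Then use $\Lambda\|u_t-u_{t-1}\|_w-\langle v',u_t\rangle\ge-\langle v',u_{t-1}\rangle$, valid for $v'\in\mathcal K$. This gives $h_t\ge h$ on $\mathcal K$, and
$$h_t(v)\ge h(v-gx)+f(\hat y)-g\hat y\qquad\text{if }v,\ v-gx\in\mathcal K.\tag{3}$$

Suppose $m(v)>0$, so the segment from $v$ to $v+x$ lies in $\mathcal K$. Put $\bar v=v$ if $g\le0$ and $\bar v=v+x$ if $g>0$. In both cases $\bar v-gx$ is on the segment. Concavity and (3) give
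$$h_t(\bar v)-h(\bar v)\ge g\big(h(v)-h(v+x)\big)+f(\hat y)-g\hat y.$$

Integrate against $m(v)$. The terms containing $g$ cancel by the definition of $\hat y$. Since $m(v)\le\mu(\bar v)$ and $h_t\ge h$,
$$\int(h_t-h_{t-1})\mu\ge Af(\hat y)\ge\tfrac12f(\hat y).$$

Sum over $t$. Because $\mu$ has mean zero, $\int h_T\mu\le\sum_tf_t(\langle u_t,x_t\rangle)+\Lambda P_w(u)$ for every path $u$. ∎

### C. Proof of Lemma 5

Take a $\delta$-shattered tree of depth $M$. By truncating it and losing a factor of two, we may assume that $M$ is a power of two. We approximate the lags beyond $K$ by a finite set of paths, and we handle the first $K$ lags with Lemma 4.

*Approximating the distant lags.* Put $\nu=K+1+(320P/(\delta w_{K+1}))^2$. We construct a set $\mathcal Z$ of paths with $\log|\mathcal Z|\le C_s\nu$ and the following property. For every branch and every path $u$ with $P_w(u)\le P$, some $z\in\mathcal Z$ satisfies
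$$\frac1M\sum_{t=1}^M\Big|\sum_{i>K}u_t^ix_t^i-\langle z_t,x_t\rangle\Big|\le\frac\delta{32},\tag{4}$$
where $x_t$ are the vectors on that branch. If $K\ge n$, take $\mathcal Z=\{0\}$.

Otherwise, a Haar function of level $l\ge0$ equals $1$ and $-1$ on the two halves of a dyadic interval of length $2^{-l}M$, and vanishes elsewhere. We also assign the constant function $1$ to level $0$. A step function $1[t\ge r]$ is the sum of a constant in $[0,1]$ and at most one nonconstant Haar function per level, each with coefficient of magnitude at most $1/2$.

For $i>K$ and $\chi$ of level $l$, call $\chi(t)e_i/w_i$ an atom. Place it in $\mathcal D_j$, $j\ge0$, if
$$2^j\le2^{l/2}w_i/w_{K+1}<2^{j+1}.$$
On any branch, its predictions have root mean square at most $2^{-j}/w_{K+1}$. Membership forces $l\le2j+1$ and $i<(K+1)2^{(j+1)/s}$, so
$$|\mathcal D_j|\le(K+1)2^{(j+1)(2+1/s)}.$$

For each lag, at most two levels contribute to a given $\mathcal D_j$. Write each coordinate of $u$ as a sum of step functions and expand them. The part of $u$ beyond lag $K$ becomes $\sum_jz^j$, where $z^j$ lies in the convex hull of $\mathcal A_j=\{0\}\cup\pm2P\mathcal D_j$.

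We use Maurey's sampling argument [15]. Let $\nu_j=\lfloor2^{-j}\nu\rfloor$. Average $\nu_j$ independent elements of $\mathcal A_j$ with mean $z^j$, or use zero if $\nu_j=0$. By the variance bound for an average, some outcome reproduces the predictions of $z^j$ on the given branch with root mean square error at most
$$\frac{2P\,2^{-j}}{w_{K+1}\sqrt{\max\{\nu_j,1\}}}\le\frac{2\sqrt2\,P\,2^{-j/2}}{w_{K+1}\sqrt\nu}.$$
These errors sum to at most $10P/(w_{K+1}\sqrt\nu)\le\delta/32$.

Let $\mathcal Z$ consist of all sums of such averages. It does not depend on the branch, and it satisfies (4). Counting multisets and using $\nu\ge K+1$,
$$\log|\mathcal Z|\le\sum_{j:\,\nu_j\ge1}\nu_j\log\big(e(1+2|\mathcal D_j|/\nu_j)\big)\le C_s\nu\sum_{j\ge0}(j+1)2^{-j}\le C_s\nu.$$

*Bounding the depth.* Choose the branch $\xi$ uniformly at random. For each $z\in\mathcal Z$, run Algorithm 1 on the first $\min\{K,n\}$ coordinates, with $\Gamma=W_K$ and
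$$f_t(y)=\max\big\{0,\ \delta/2-\xi_t(y+\langle z_t,x_t\rangle-b_t)\big\}.$$

Given the earlier signs, at least one value of $\xi_t$ makes $f_t(\hat y_t)\ge\delta/2$. By Hoeffding's inequality, the total loss is at least $M\delta/8$ except with probability at most $e^{-M/8}$. If $M>8\log|\mathcal Z|$, some branch has this property for every $z$.

Take the path $u$ that witnesses this branch, and take $z$ from (4). By the shattering inequalities and (4), the first $K$ coordinates of $u$ have total loss at most $M\delta/32$. Lemma 4 then gives
$$M\delta/8\le M\delta/16+2\pi W_KP.$$
Therefore $M\le\max\{8\log|\mathcal Z|,\ 32\pi W_KP/\delta\}$, which proves the lemma. ∎
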